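# Reward Profiling at the Optimal Rate under Bounded Fisher Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward profiling accepts a policy update only when sampled returns support it. Ahmed, Bergou, Wang and Dutta state a high-probability $O(T^{-1/4})$ last-iterate bound for this scheme when the policy class has bounded Fisher information. Their bound amounts to $\tilde O(\epsilon^{-6})$ rollouts, and its proof also uses gradient domination and a Lipschitz gradient. We give an on-policy profiling rule that needs only the Fisher bound and gradient domination. With high probability its return never decreases, and its last iterate has error $O(1/T)$. With $d$ parameters it uses $\tilde O(d\epsilon^{-3})$ rollouts. We prove a lower bound, for learners that observe whole trajectories, which matches this up to logarithms already when $d$ is logarithmic. The match covers the accuracy, the horizon, and the Fisher and domination constants. The cost falls to the optimal $\tilde O(\epsilon^{-2})$ for $d\le3$, and to $\tilde O(\epsilon^{-5/2})$ for $d=4$. Without gradient domination, the exact exponent on a ball is $\max\{2,1+d/2\}$. The rule scores many candidates offline, and we show that some such search is necessary.

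## 1 Introduction

Policy gradient (PG) methods improve a parameterized policy using sampled trajectories. Sampling noise can make an update harmful, so it is natural to test each update before adopting it. The Lookback rule of Ahmed et al. [1] does this by comparing Monte Carlo returns of the old and new policies.

Their main theorem assumes a smooth policy class whose Fisher matrix has norm at most $\sigma$. It states that Lookback with REINFORCE has last-iterate error $O(T^{-1/4})$ with high probability. Accuracy $\epsilon$ then takes $\epsilon^{-4}$ rounds of $\tilde O(\epsilon^{-2})$ rollouts, and each accepted update may lose $2\epsilon$.

Faster PG guarantees are known, but they bound the variation of the score function, and the fastest also bound the score uniformly. Neither property follows from a Fisher bound. This leaves the following question.

<p align="center"><i>How many rollouts does monotone, last-iterate policy optimization need when the Fisher bound is the only quantitative regularity of the policy class?</i></p>

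We answer it as follows.

**A paired profiling rule (§4).** We estimate differences of returns with a bounded likelihood-ratio statistic. Its bias is quadratic in the step length and always favors the current policy. One on-policy batch can therefore test every candidate in a trust region.

**Convergence guarantees (§5).** Under gradient domination with constant $\mu$, the rule is exactly monotone with high probability and has last-iterate error $O(1/T)$. It reaches accuracy $\epsilon$ with
$$\tilde O\!\left(d\cdot\frac{R_{\max}^3\,\sigma^2}{(1-\gamma)^5\mu^4\epsilon^3}\right)\tag{1}$$
rollouts. We assume no Lipschitz gradient, no bounded score and no bound on importance weights. We also obtain smaller exponents for $d\le4$, and the exact exponent when gradient domination is dropped.

**Matching lower bounds (§6).** Up to logarithms, no learner that runs policies from the class can improve (1), already in logarithmic dimension. This holds even if the learner need not be monotone and the gradient is Lipschitz. We also show that, under our assumptions, methods that examine a bounded number of parameter vectors per iteration have no polynomial rate with a dimension-independent exponent.

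## 2 Related Work

Earlier work falls into two groups.

*(i)* **Convergence rates and lower bounds.** The table lists last-iterate guarantees under gradient domination.

| Method | Regularity used | Rollouts | Guarantee |
|---|---|---|---|
| Lookback [1] | Fisher bound, Lipschitz gradient | $\tilde O(\epsilon^{-6})$ | high probability |
| Vanilla PG [2] | moments of the score and its derivative | $\tilde O(\epsilon^{-3})$ | expectation |
| HARPG [3] | bounded score and score derivative | $\tilde O(\epsilon^{-2})$ | expectation |
| LVR-PG [4] | bounded, mean-square Lipschitz score | $\tilde O(\epsilon^{-2})$ | expectation |
| Theorem 1 | Fisher bound | $\tilde O(d\epsilon^{-3})$ | high probability, monotone |
| Theorem 2, $d\le3$ | Fisher bound | $\tilde O(\epsilon^{-2})$ | high probability, monotone |

For observed trajectories, Cesani et al. [4] prove an $\Omega(\epsilon^{-2})$ lower bound. Masiha et al. [5] prove $\Omega(\epsilon^{-3})$ for a gradient-only oracle, and Paczolay et al. [6] prove stationarity lower bounds in a model that hides states and actions. As [4, 6] point out, such oracle bounds do not apply to learners that see trajectories and can reweight them. Theorem 4 does apply to those learners.

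Our hard instances use two established ideas: information that arrives only on rare samples [7], and hidden monotone paths [8, 9]. Recent fixed-dimension lower bounds for stationary points appear in [10, 11]. Theorem 5 is related to hardness results for nonsmooth optimization [12].

*(ii)* **Tested updates and reuse of rollouts.** Monotone improvement is the aim of TRPO [13], high-confidence policy improvement [14] and safe policy gradients [15]. The algorithms closest to ours are POIS [16] and OPTIMIST [17]. They optimize importance-weighted estimates offline and rely on finite Rényi divergences, which may be infinite in our setting.

Our statistic is built from the mixture weights of defensive importance sampling [18], used for PG in [4, 6]. We replace the descent lemma by Ekeland's penalization argument [19]. Lemma 3 uses chaining with a multilevel allocation of samples. The box-shrinking scheme in Theorem 2 is the parallel trap of Bubeck and Mikulincer [9], in the form given by Hollender and Zampetakis [20].

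## 3 Preliminaries

Consider an MDP $(\mathcal S,\mathcal A,P,r,\gamma,\rho)$ with rewards in $[0,R_{\max}]$ and $\gamma\in[0,1)$. Policies $\pi_\theta$, $\theta\in\mathbb R^d$, have densities with respect to a fixed $\sigma$-finite measure on $\mathcal A$. Let $J(\theta)$ be the expected discounted return and $d^{\pi_\theta}$ the normalized discounted state distribution. Put
$$J^*=\sup_\theta J(\theta),\qquad B=\frac{R_{\max}}{1-\gamma}.$$

A *learner* knows the policy class but not the MDP. It repeatedly chooses $\theta$ and observes a trajectory of $\pi_\theta$, which we call a *rollout*.

Our algorithms stop each rollout at an independent time $H$ with $\Pr(H=t)=(1-\gamma)\gamma^t$ for $t\ge0$. For $\tau=(s_0,a_0,\dots,s_H,a_H)$, set
$$G(\tau)=\frac{r(s_H,a_H)}{1-\gamma}\in[0,B],\qquad p_\theta(\tau)=\prod_{t=0}^H\pi_\theta(a_t\mid s_t).$$
Then $p_\theta$ is the density of $\tau$ with respect to a measure that does not depend on $\theta$. Integrals over trajectories refer to this measure, so $J(\theta)=\int Gp_\theta$. The learner can compute both $G$ and $p_\theta$.

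## 4 Paired Reward Profiling Framework

Two separate Monte Carlo estimates ignore the fact that nearby policies produce similar trajectories. To compare a candidate $\phi$ with the current parameter $\theta$, we instead use
$$Z_{\theta,\phi}(\tau)=2G(\tau)\,\frac{p_\phi(\tau)-p_\theta(\tau)}{p_\phi(\tau)+p_\theta(\tau)},\tag{2}$$
with $0/0=0$. Write $\hat D(\theta,\phi)$ for its average over a batch.

The algorithm takes the constants $I$ and $\mu$ defined in §5. In round $t$ it uses the radius and margin
$$\eta_t=\frac{2}{\mu(t+1)},\qquad a_t=BI\eta_t^2.$$

> **Algorithm 1: Paired Lookback.** Given $\theta_0$ and $\delta\in(0,1)$, for $t=1,2,\dots$:
>
> 1. Let $\mathcal C_t$ be a $\sqrt I\eta_t^2$-net of the closed ball of radius $\eta_t$ around $\theta_{t-1}$, consisting of at most $(1+2/(\sqrt I\eta_t))^d$ points of that ball.
> 2. Optionally add one proposal computed from past data by any PG method, mixed with $\theta_{t-1}$ so that it lies in the ball.
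> 3. Draw $E_t=\left\lceil\frac{7}{I\eta_t^2}\ln\frac{2t(t+1)|\mathcal C_t|}{\delta}\right\rceil$ fresh rollouts from $\pi_{\theta_{t-1}}$.
> 4. Let $\phi_t$ maximize $\hat D(\theta_{t-1},\cdot)$ on $\mathcal C_t$. Set $\theta_t=\phi_t$ if the maximum exceeds $a_t$, and $\theta_t=\theta_{t-1}$ otherwise.

Only accepted policies are executed. The size of the candidate set enters the rollout count only through its logarithm.

## 5 Convergence Analysis

We first bound the error of a paired comparison, then deduce monotonicity and convergence. The regularity condition is the Fisher bound of [1], with smoothness required only qualitatively.

**Assumption 1 (Fisher bound).** Each map $\theta\mapsto\pi_\theta(a\mid s)$ is $C^1$, and the score $\nabla\log\pi_\theta(\cdot\mid s)$ has mean zero under $\pi_\theta(\cdot\mid s)$. For some $\sigma>0$ and all $\theta$,
$$\left\|\mathbb E_{d^{\pi_\theta}\times\pi_\theta}\big[\nabla\log\pi_\theta\,(\nabla\log\pi_\theta)^\top\big]\right\|_{\rm op}\le\sigma.$$

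Assumption 1 holds throughout this section, and we write $I=\sigma/(1-\gamma)$.

**Lemma 1 (Concentration).** Let $\|\phi-\theta\|\le\eta$ and $a>0$. Take a batch of $E$ independent rollouts, where
$$E\ge\left(\frac{4B^2I\eta^2}{a^2}+\frac{3B}{a}\right)\ln\frac2\delta.$$
With probability at least $1-\delta$, the error $\hat D(\theta,\phi)-(J(\phi)-J(\theta))$ lies

1. in $[-a-BI\eta^2/2,\ a]$, if the rollouts come from $p_\theta$;
2. in $[-a,a]$, if they come from $(p_\theta+p_\phi)/2$.

The upper end of the first interval contains no bias, which is why acceptance is safe.

**Lemma 2 (Monotonicity).** With probability at least $1-\delta$, Algorithm 1 satisfies, for all $t\ge1$,
$$J(\theta_t)\ge J(\theta_{t-1}),\qquad J(\theta_t)\ge\max_{\|\phi-\theta_{t-1}\|\le\eta_t}J(\phi)-3a_t.$$

The proof in [1] passes from a small gradient to near-optimality by gradient domination. We state this condition explicitly. As in [5], we impose it only on the initial superlevel set.

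**Assumption 2 (Gradient domination).** The function $J$ is differentiable, and for some $\mu\in(0,\sqrt I]$ and $\epsilon_0\ge0$,
$$\|\nabla J(\theta)\|\ge\mu\,(J^*-\epsilon_0-J(\theta))\quad\text{whenever }J(\theta)\ge J(\theta_0).$$

One can always decrease $\mu$ to ensure $\mu\le\sqrt I$. The term $\epsilon_0$ allows for approximation error. For a target accuracy $\epsilon\in(0,B]$, define
$$\Gamma=\frac{BI}{\mu^2\epsilon}.$$

**Theorem 1 (Convergence).** Under Assumptions 1 and 2, with probability at least $1-\delta$, the returns of Algorithm 1 are nondecreasing and
$$J^*-J(\theta_T)\le\epsilon_0+\frac{36BI}{\mu^2T}\qquad\text{for all }T\ge1.$$
In particular, error $\epsilon_0+\epsilon$ is reached after $\lceil36\Gamma\rceil$ rounds and
$$O\!\left(\frac B\epsilon\,\Gamma^2\Big(d\ln(2\Gamma)+\ln\frac1\delta\Big)\right)$$
rollouts, with an absolute implied constant.

This is the bound (1). Compared with [1], the number of rounds falls from $\epsilon^{-4}$ to $\epsilon^{-1}$, while the batch size keeps its order $\epsilon^{-2}$ in the accuracy.

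**Remark 1.** Assumption 1 bounds the trace of the Fisher matrix only by $d\sigma$. Bounds stated in terms of gradient variance, such as that of [2], therefore also acquire a factor $d$ when expressed through $\sigma$.

**Low-dimensional case.** If the learner may execute candidates that it has not accepted, comparisons can be chained over long distances.

**Lemma 3 (Chained comparisons).** Let $\mathcal C$ be a finite set within distance $D$ of $\theta$, contained in the union of two affine subspaces of dimension $k$. Let $a>0$ and $X=\max\{1,BID^2/a\}$. With probability at least $1-\delta$, all differences $J(\phi)-J(\theta)$, $\phi\in\mathcal C$, can be estimated within $a$ using
$$O_k\!\left(\frac Ba\,X^{\max\{1,k/2\}}\,\ln^4(2X)\,\ln\frac{2|\mathcal C|}\delta\right)$$
rollouts.

In the next two theorems, $\tilde O$ hides constants depending on $d,B,I,\mu$, and powers of $\ln(1/\epsilon)$ and $\ln(1/\delta)$. The lower bounds are for success probability $3/4$, and their instances have $B=I=1$.

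**Theorem 2 (Few parameters).** Under Assumptions 1 and 2, let $\epsilon_0\le\epsilon\le B$. There is a profiling algorithm that, with probability at least $1-\delta$, has nondecreasing returns along its accepted iterates and ends with error at most $\epsilon_0+\epsilon$. It uses $\tilde O(1)$ updates and
$$\tilde O\big(\epsilon^{-\max\{2,(d+1)/2\}}\big)$$
rollouts. In every dimension, $\Omega(\epsilon^{-2})$ rollouts are necessary, even with $\mu=1$ and $\epsilon_0=0$.

**Case without gradient domination.** The theorem of [1] is stated under the Fisher assumption alone. In that setting the exponent can be determined in every dimension.

**Theorem 3 (No domination).** Under Assumption 1, a single profiling step using
$$\tilde O\big(\epsilon^{-\max\{2,1+d/2\}}\big)$$
rollouts returns $\theta$ such that, with probability at least $1-\delta$,
$$J(\theta)\ge J(\theta_0),\qquad J(\theta)\ge\max_{\|\phi-\theta_0\|\le1}J(\phi)-\epsilon.$$
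For every $d$, any learner needs $\Omega(\epsilon^{-\max\{2,1+d/2\}})$ rollouts to guarantee the second inequality.

Thus, for $d\ge11$, no algorithm achieves the budget $\tilde O(\epsilon^{-6})$ of [1] without a further hypothesis such as Assumption 2.

## 6 Limits on the Evaluation Budget

The next result shows that the rollout count in Theorem 1 is optimal up to logarithms once the dimension is logarithmic.

**Theorem 4 (Rollouts).** There is an absolute constant $C>1$ with the following property. Fix $R_{\max},\gamma,\sigma$, $\mu\le\sqrt I$ and $\epsilon\le B/1000$. Let $n\ge2$ and $\alpha=(19/20)^{n-1}$, and suppose $\Gamma^\alpha\ge C^n$. There are a $C^\infty$ policy class with $d\le162n/\alpha$ and a family of MDPs such that:

1. Every member satisfies Assumptions 1 and 2 with $\epsilon_0=0$, and $\nabla J$ is $BI$-Lipschitz.
2. Every learner using at most $C^{-n}(B/\epsilon)\Gamma^{2-2\alpha}$ rollouts has error greater than $\epsilon$, with probability at least $1/2$, on some member.

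In particular, for large $\Gamma$, at least $(B/\epsilon)\Gamma^2/(\ln\Gamma)^{O(1)}$ rollouts are necessary in dimension $O(\ln\Gamma)$.

Keeping $n$ fixed shows that the optimal exponent of $1/\epsilon$ tends to $3$ as the dimension grows. Hence the $\tilde O(\epsilon^{-2})$ guarantees of [3, 4] cannot be extended to Assumption 1, whatever dependence on $d$ is allowed.

We next consider the number of candidates. Call a method *local* if it accesses the policy class only through calls that return $\pi_\theta$ and all its $\theta$-derivatives at a chosen $\theta$. It may draw unlimited rollouts at the parameters it has called.

**Theorem 5 (Candidates).** For every $p>0$ there is a dimension $d$ such that the following holds for all small $\epsilon$. Every local method making at most $\epsilon^{-p}$ calls has error greater than $\epsilon$, with probability at least $1/2$, on some two-action problem. That problem has a $C^\infty$ policy class and satisfies Assumptions 1 and 2 with $B=\sigma=\mu=1$ and $\gamma=\epsilon_0=0$.

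REINFORCE with Lookback, Mix-up or Three-Points makes at most three calls per iteration. It therefore has no $O(T^{-1/4})$ bound whose constant depends only on $d$, $\delta$ and the constants in Assumptions 1 and 2.

## 7 Conclusion and Open Challenges

Under bounded Fisher information and gradient domination, paired profiling gives monotone returns and an $O(1/T)$ last-iterate rate. Its rollout count is optimal up to logarithms in logarithmic dimension, so monotonicity costs at most a polylogarithmic factor there.

The gain is statistical. Algorithm 1 scores up to $(t+2)^d+1$ candidates in round $t$, and Theorem 5 rules out a dimension-independent polynomial count for local methods. We have not determined whether the factor $d$ in (1) is necessary, nor the exact exponent under gradient domination for each fixed $d\ge4$.

## References

[1] S. Ahmed, E. H. Bergou, Y. Wang, A. Dutta. Stabilizing policy gradient methods via reward profiling. arXiv:2511.16629.

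[2] R. Yuan, R. Gower, A. Lazaric. A general sample complexity analysis of vanilla policy gradient. AISTATS, 2022.

[3] I. Fatkhullin, A. Barakat, A. Kireeva, N. He. Stochastic policy gradient methods: Improved sample complexity for Fisher-non-degenerate policies. ICML, 2023.

[4] L. Cesani, M. Papini, M. Restelli. Variance-reduced policy gradient is nearly minimax-optimal. arXiv:2610.13692.

[5] S. Masiha, N. Kiyavash, P. Thiran. Sharp first-order lower bounds under α-Polyak–Łojasiewicz conditions. arXiv:2606.28278.

[6] G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, M. Restelli. Sample complexity of variance-reduced policy gradient: Weaker assumptions and lower bounds. arXiv:2610.03165.

[7] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.

[8] S. Vavasis. Black-box complexity of local minimization. SIAM Journal on Optimization, 1993.

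[9] S. Bubeck, D. Mikulincer. How to trap a gradient flow. COLT, 2020.

[10] Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.

[11] Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. arXiv:2612.42959.

[12] G. Kornowski, S. Padmanabhan, O. Shamir. On the hardness of meaningful local guarantees in nonsmooth nonconvex optimization. arXiv:2409.10323.

[13] J. Schulman, S. Levine, P. Abbeel, M. Jordan, P. Moritz. Trust region policy optimization. ICML, 2015.

[14] P. Thomas, G. Theocharous, M. Ghavamzadeh. High confidence policy improvement. ICML, 2015.

[15] M. Papini, M. Pirotta, M. Restelli. Smoothing policies and safe policy gradients. Machine Learning, 2022.

[16] A. M. Metelli, M. Papini, F. Faccio, M. Restelli. Policy optimization via importance sampling. NeurIPS, 2018.

[17] M. Papini, A. M. Metelli, L. Lupo, M. Restelli. Optimistic policy optimization via multiple importance sampling. ICML, 2019.

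[18] A. Owen, Y. Zhou. Safe and effective importance sampling. JASA, 2000.

[19] I. Ekeland. On the variational principle. Journal of Mathematical Analysis and Applications, 1974.

[20] A. Hollender, M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. COLT, 2023.

---

# APPENDIX

**Organization.** Section A proves the results of §5. Section B constructs the hard instances and proves the results of §6.

## A Theoretical Guarantees

Write $\Delta(\theta)=J^*-\epsilon_0-J(\theta)$.

### A.1 Paired Concentration (Proof of Lemma 1)

Let $v=\phi-\theta$ and $p_u=p_{\theta+uv}$ for $u\in[0,1]$. The scores along a trajectory are martingale differences, and $\Pr(H\ge t)=\gamma^t$. Hence
$$\int_{p_u>0}\frac{\dot p_u^2}{p_u}=\sum_{t\ge0}\gamma^t\,\mathbb E\big(v^\top\nabla\log\pi_{\theta+uv}(a_t\mid s_t)\big)^2\le I\|v\|^2.$$
Since $p_u\ge0$ is $C^1$ in the parameter, $\dot p_u=0$ wherever $p_u=0$. Differentiating $\sqrt{p_u+c}$ and letting $c\downarrow0$ gives
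$$|\sqrt{p_\phi}-\sqrt{p_\theta}|\le\int_0^1\frac{|\dot p_u|}{2\sqrt{p_u}}\mathbf 1\{p_u>0\}\,du.$$
Cauchy–Schwarz and Tonelli's theorem now yield
$$\mathcal T:=\int\frac{(p_\phi-p_\theta)^2}{p_\phi+p_\theta}\le2\int(\sqrt{p_\phi}-\sqrt{p_\theta})^2\le\frac{I\|v\|^2}2.\tag{3}$$
As $|G-B/2|\le B/2$, we also obtain
$$|J(\phi)-J(\theta)|\le\frac B2\int|p_\phi-p_\theta|\le\frac B2\sqrt{2\mathcal T}\le\frac{B\sqrt I}2\|\phi-\theta\|.\tag{4}$$

For $Z=Z_{\theta,\phi}$, definition (2) gives
$$\frac{\mathbb E_\phi Z+\mathbb E_\theta Z}2=J(\phi)-J(\theta),\qquad 0\le\frac{\mathbb E_\phi Z-\mathbb E_\theta Z}2\le B\mathcal T,$$
$$\mathbb E_\phi Z^2+\mathbb E_\theta Z^2\le4B^2\mathcal T.$$
Thus $Z$ is unbiased under the mixture, and its bias under $p_\theta$ lies in $[-BI\eta^2/2,0]$. Under either law, $\operatorname{Var}Z\le2B^2I\eta^2$ and $|Z-\mathbb EZ|\le4B$. Bernstein's inequality gives
$$\Pr(|\hat D-\mathbb EZ|>a)\le2\exp\left(-\frac{Ea^2}{4B^2I\eta^2+8Ba/3}\right)\le\delta.\qquad\square$$

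### A.2 Exact Monotonicity (Proof of Lemma 2)

The set $\mathcal C_t$ is fixed before its batch is drawn. Conditionally on the past, apply Lemma 1(1) to each candidate, with $a=a_t$ and failure probability $\delta/(t(t+1)|\mathcal C_t|)$. The batch size $E_t$ suffices. By a union bound, with probability at least $1-\delta$, all errors in every round $t$ lie in $[-3a_t/2,a_t]$.

On this event, whether or not $\phi_t$ is accepted,
$$J(\theta_t)-J(\theta_{t-1})\ge\max\{0,\ \hat D(\theta_{t-1},\phi_t)-a_t\}.$$
By (4), some net point has return within $a_t/2$ of the maximum on the ball. Therefore
$$\hat D(\theta_{t-1},\phi_t)\ge\max_{\|\phi-\theta_{t-1}\|\le\eta_t}J(\phi)-J(\theta_{t-1})-2a_t.$$
Both claims follow. $\square$

### A.3 Ascent without a Lipschitz Gradient

**Lemma 4.** Suppose Assumption 2 holds. Let $Q$ be compact, let $\theta\in Q$ satisfy $J(\theta)\ge J(\theta_0)$, and let $c>0$. There is $x\in Q$ with $J(x)\ge J(\theta)+c\|x-\theta\|$ such that either $x\in\partial Q$ or $\Delta(x)\le c/\mu$.

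*Proof.* Let $x$ maximize $J(x)-c\|x-\theta\|$ on $Q$. Comparison with $\theta$ gives the first inequality, so $J(x)\ge J(\theta_0)$. By the triangle inequality, $J(y)-J(x)\le c\|y-x\|$ for all $y\in Q$. If $x$ is interior, this gives $\|\nabla J(x)\|\le c$, and Assumption 2 applies. $\square$

### A.4 Proof of Theorem 1

Suppose $J(\theta)\ge J(\theta_0)$ and $\Delta(\theta)>0$. Apply Lemma 4 to the ball of radius $\eta$ around $\theta$, with $c=\mu\Delta(\theta)/(1+\mu\eta)$. Both alternatives give a point of the ball with
$$\Delta(x)\le\frac{\Delta(\theta)}{1+\mu\eta}.$$

Put $K=BI/\mu^2\ge B$ and $e_t=\max\{\Delta(\theta_t),0\}$. On the event of Lemma 2, every iterate lies in the initial superlevel set, so
$$e_t\le\frac{t+1}{t+3}\,e_{t-1}+\frac{12K}{(t+1)^2}.$$
When $e_{t-1}=0$, this follows from monotonicity. Since $(t+2)(t+3)\le3(t+1)^2$ for $t\ge1$,
$$(t+2)(t+3)e_t\le(t+1)(t+2)e_{t-1}+36K.$$
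Summing and using $e_0\le B\le K$ gives
$$e_T\le\frac{6K+36KT}{(T+2)(T+3)}\le\frac{36K}T.$$

Finally, $\mu\le\sqrt I$ gives $|\mathcal C_t|\le(t+2)^d+1$. Therefore
$$\sum_{t\le T}E_t=O\!\left(T+\frac{\mu^2T^3}I\Big(d\ln(T+2)+\ln\frac1\delta\Big)\right).$$
Take $T=\lceil36\Gamma\rceil$ and use $\mu^2\Gamma/I=B/\epsilon\ge1$. $\square$

### A.5 Chaining (Proof of Lemma 3)

If $a\ge B$, the estimate $0$ suffices, so assume $a<B$. Let $L\ge1$ be the least integer with $4^L\ge X$. Then $4^L\le4X$.

Put $\mathcal N_0=\{\theta\}$. For $1\le j\le L$, choose a $2^{-j}D$-net $\mathcal N_j\subseteq\mathcal C$ of $\mathcal C$ with $O_k(2^{jk})$ points. Link each point of $\mathcal N_j$ to a nearest point of $\mathcal N_{j-1}$. Link each point of $\mathcal C$ to a nearest point of $\mathcal N_L$. Give every link failure probability $\delta/((L+1)|\mathcal C|)$, and write $\ell=\ln(2(L+1)|\mathcal C|/\delta)$.

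A link from $\mathcal N_j$ to $\mathcal N_{j-1}$ has length at most $2^{1-j}D$. Estimate its return difference within $a/(4L)$ by Lemma 1(2). Since $4^{-j}X\ge1/4$, this costs $O(L^2\ell(B/a)4^{-j}X)$ rollouts. The total over these links is
$$O_k\Big(L^2\ell\,\frac Ba\,X\sum_{j=1}^L2^{j(k-2)}\Big)=O_k\Big(L^3\ell\,\frac Ba\,X^{\max\{1,k/2\}}\Big).$$

Each remaining link has length at most $\eta=2^{-L}D$, and $BI\eta^2\le a$. At each point of $\mathcal N_L$, draw one batch of $O(B\ell/a)$ rollouts. By Lemma 1(1), this batch estimates all remaining links at that point within $a/4+a/2$. These batches cost $O_k(X^{k/2}B\ell/a)$ in total.

Adding the estimates along the chain from $\theta$ to $\phi$ gives error at most $a$. $\square$

### A.6 Proof of Theorem 2

**Epochs.** We describe an epoch that turns $\Delta(\theta)\le2e$ into $\Delta(\theta)\le e$, for $\epsilon\le e\le B$. Run it for $e=2^i\epsilon$, with $i$ decreasing from the largest admissible value to $0$. Divide $\delta$ evenly among all calls to Lemma 3, and suppose they all succeed.

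An epoch has
$$L=d\left\lceil\log_{3/2}\frac{26B\sqrt{dI}}{\mu e}\right\rceil$$
steps. It maintains a box $Q\ni\theta$ and a number $c\le\mu e/2$ such that
$$J(y)<J(\theta)+c\|y-\theta\|\quad\text{for all }y\in\partial Q.\tag{5}$$
Initially $c=\mu e/4$, and $Q$ is the cube of half-side $13/\mu$ centered at $\theta$. Then (5) holds because $J^*-J(\theta)\le2e+\epsilon_0\le3e$.

**One step.** Let $s$ be the length of a longest side of $Q$. Let $S$ consist of the two cross-sections of $Q$ at one third and two thirds of that side. Set $a=\mu es/(80L)$, and apply Lemma 3 to an $a/(B\sqrt I)$-net of $S$. This estimates
$$g(y)=J(y)-J(\theta)-c\|y-\theta\|$$
within $a$ on the net. Let $\theta'$ be the point with the largest estimate if that estimate exceeds $a$. Otherwise let $\theta'=\theta$.

By (4) and $c\le B\sqrt I/2$, the function $g$ is $B\sqrt I$-Lipschitz. Hence
$$g(\theta')\ge0,\qquad g(\theta')\ge\max_Sg-3a.$$
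The first inequality gives monotonicity. With the triangle inequality, it also shows that (5) holds on $\partial Q$ with $\theta'$ in place of $\theta$. The second gives
$$J(y)\le J(\theta')+c\|y-\theta'\|+3a\quad\text{for all }y\in S.$$

Cut $Q$ along the cross-section farther from $\theta'$, and keep the part containing $\theta'$. The cut side now has length $2s/3$. On the new face $\|y-\theta'\|\ge s/6$, so
$$3a<\frac{\mu e}{4L}\|y-\theta'\|.$$
Thus (5) holds for the new box and $\theta'$ once $c$ is increased by $\mu e/(4L)$.

**End of the epoch.** After $L$ steps, $c=\mu e/2$ and $\operatorname{diam}Q\le e/(B\sqrt I)$. Condition (5) excludes the boundary alternative in Lemma 4. So some $x\in Q$ has $\Delta(x)\le e/2$, and (4) gives $\Delta(\theta)\le e$.

**Cost.** In every step $\Omega(e)\le s\le26/\mu$. We may take $D=\sqrt d\,s$ and $k=d-1$, so $X=\tilde O(s/e)$. The step costs
$$\tilde O\Big(\frac1{es}\Big(\frac se\Big)^{\max\{1,(d-1)/2\}}\Big)=\tilde O\big(e^{-\max\{2,(d+1)/2\}}\big).$$
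There are $\tilde O(1)$ steps in total.

**Lower bound.** We use the standard two-point argument. Take $\gamma=0$, states and actions in $\{0,1\}$, and reward $\mathbf 1\{a=s\}$. Let $\theta_0=0$ and
$$\rho(1)=\tfrac12\pm4\epsilon,\qquad\pi_\theta(1\mid s)=\tfrac12+\tfrac14\sin x,$$
where $x$ is the first coordinate of $\theta$. The Fisher information is at most $1$, and $J=\frac12\pm2\epsilon\sin x$. Assumption 2 holds with $\mu=1$ and $\epsilon_0=0$, since $1-|\sin x|\le|\cos x|$.

An $\epsilon$-optimal output identifies the sign. This remains true for optimality relative to the unit ball, since $\sin1>1/2$. Each rollout contributes $O(\epsilon^2)$ to the KL divergence between the two cases. By Pinsker's inequality, $\Omega(\epsilon^{-2})$ rollouts are needed. $\square$

### A.7 Proof of Theorem 3

Apply Lemma 3 with $k=d$, $D=1$ and $a=\epsilon/4$ to an $\epsilon/(B\sqrt I)$-net of the ball. Accept the candidate with the largest estimate if that estimate exceeds $a$. The return does not decrease. By (4), the error is at most $2a+\epsilon/2=\epsilon$. Lemma 3 gives the stated cost.

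The lower bound $\Omega(\epsilon^{-2})$ was proved in A.6. For the other bound, take one state and $\gamma=0$. Pack $L=\Omega(\epsilon^{-d/2})$ disjoint balls of radius $C\sqrt\epsilon$, with centers $c_i$, into the unit ball. Let $\varphi:\mathbb R^d\to[0,1]$ be smooth, supported in the open unit ball, with $\varphi(0)=1$. Set
$$\pi_\theta(i)=2\epsilon\,\varphi^2\!\left(\frac{\theta-c_i}{C\sqrt\epsilon}\right),\qquad1\le i\le L,$$
and give the remaining probability to action $0$. For $\epsilon\le1/4$, the Fisher information is at most $16\|\nabla\varphi\|_\infty^2/C^2$. This is at most $1$ for large $C$.

A uniformly random action $i^*\in\{1,\dots,L\}$ pays $1$, and all others pay $0$. An $\epsilon$-optimal output must lie in ball $i^*$. Couple the run with a run in which all rewards are zero. The two agree unless the second run samples $i^*$. In $N$ rollouts, the second run samples at most $2\epsilon N$ nonzero actions in expectation, and it is independent of $i^*$. The success probability is therefore at most $(2\epsilon N+1)/L$. Hence $N=\Omega(\epsilon^{-1-d/2})$. $\square$

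## B Hard Instances

We build a function with a hidden ascending ridge that is interrupted by gates. Opening a gate requires climbing a smaller copy of the construction in another block of coordinates. A learner must therefore inspect every one of the smallest copies. The policy class will make each such inspection a rare event.

Notation in this section is local, and $C$ denotes absolute constants. Fix $\beta\in(0,1/20]$ and $n\ge2$. Put
$$\alpha=(1-\beta)^{n-1},\qquad k=\left\lceil\frac8{\alpha\beta}\right\rceil,\qquad d=n(k+1).$$
Given $h_n$, define $h_{j-1}=h_j^{1-\beta}$ and $w_j=h_j^{1-2\beta}$ for $1\le j\le n$. Then $h_1=h_n^\alpha$. We assume
$$\varsigma:=h_1^{-\beta}\le\frac1{C_*d},\tag{6}$$
where $C_*$ is a sufficiently large absolute constant. In particular, $h_{j-1}\le\varsigma h_j$ and $w_j\le\varsigma^2h_j$.

Write $x=(u_1,\dots,u_n)\in\mathbb R^d$, with $u_j=(t_j,y_j)\in\mathbb R\times\mathbb R^k$.

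### B.1 A Single Ridge

Fix a level $j$, and abbreviate $h=h_j$, $w=w_j$ and $u=(t,y)$. Place
$$m_j=\left\lfloor\frac{h_j}{2C_0h_{j-1}}\right\rfloor$$
consecutive disjoint open intervals of length $C_0h_{j-1}$ in $[h/2,h]$. Call them *zones*. In zone $i$, choose a closed interval $P_i$ and smooth cutoffs $b_i,\omega_i:\mathbb R\to[0,1]$ such that:

- $b_i=1$ on a neighborhood of $P_i$;
- $\omega_i=1$ on a neighborhood of $\operatorname{supp}b_i$;
- $\operatorname{supp}\omega_i$ lies in the zone.

A ridge is specified by *keys* $z_1,\dots,z_{m_j}$ in the ball of radius $h_{j-1}$ around $0$ in $\mathbb R^k$. The last one is the *exit key*. Put $z_0=0$. Let $g:\mathbb R\to\mathbb R^k$ move smoothly along the segment from $z_{i-1}$ to $z_i$ during $P_i$, and be locally constant elsewhere.

All cutoffs and interpolation weights are rescaled copies of fixed profiles. Choose the absolute constant $C_0\ge1$ so that
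$$\|g'\|\le1,\qquad|\omega_i'|\le\frac1{8000h_{j-1}}.$$
We also have $\|g''\|\le C/h_{j-1}$.

Fix a smooth nondecreasing $\Psi$ with $\Psi(q)=0$ for $q\le0$ and $\Psi(q)=q$ for $q\ge1/2$. Define
$$v=y-g(t),\qquad q=1-\frac{(t-2h)^2}{9h^2}-\frac{\|v\|^2}{w^2},$$
$$U_j(u)=-\sqrt{w^2+\|u\|^2},\qquad R=200h\,\Psi(q),\qquad V=U_j+R.$$

**Lemma 5 (Ridge).**

1. If $V\ge180h$, then $q\ge0.9$. If $q\ge0.9$, then $t>h$ and $\|y-z_{m_j}\|<w$.
2. If $\|\nabla V\|<1/10$, then $V\ge190h$.

*Proof.* Part 1 follows from $U_j\le0$ and $3\sqrt{0.1}<1$.

For part 2, suppose $\|\nabla V\|<1/10$. If $\|v\|\ge w$, then $\nabla R=0$. Also $\|u\|\ge w$, because $y=v$ for $t\le h/2$. This would give $\|\nabla V\|\ge1/\sqrt2$. Hence $\|v\|<w$, and $\|y\|\le2\varsigma h$.

Let $\lambda=200\Psi'(q)\ge0$ and $\partial=\partial_t+g'(t)\cdot\nabla_y$. Since $\partial v=0$,
$$\partial V=\partial U_j+\frac{2\lambda(2h-t)}{9h},\qquad\nabla_yV=\nabla_yU_j-\frac{2\lambda hv}{w^2}.\tag{7}$$
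Here $|\partial V|<0.15$, $|\partial U_j|\le\sqrt2$, and
$$\partial U_j=-\frac{t+g'\cdot y}{\sqrt{w^2+t^2+\|y\|^2}}.$$
We have $\partial U_j\ge1/2$ for $t\le-w$, and $\partial U_j\le-1/2$ for $t\ge w$. To see this, use $g'=0$ and $\|y\|<w$ when $t\le h/2$, and use $\|y\|\le2\varsigma h$ otherwise.

The first equation of (7) therefore forces $-w<t<2h$. The second gives
$$\lambda\|v\|/w\le w/h\le\varsigma^2.\tag{8}$$

Suppose $\|v\|\ge w/5$. Then $\lambda\le5\varsigma^2$, so $|\partial U_j|<1/2$ and hence $|t|<w$. Now $y=v$, and both terms of $\nabla_yV$ point along $-y$. Thus $\|\nabla_yV\|\ge1/(5\sqrt3)>1/10$, a contradiction.

So $\|v\|<w/5$. It follows that
$$q\ge1-\frac{(2+\varsigma^2)^2}9-\frac1{25}\ge\frac12,$$
and hence $\lambda=200$. Now (7) gives $2h-t\le0.04h$, and (8) gives $\|v\|/w\le\varsigma^2$. Therefore $q\ge0.99$ and $V\ge198h-3h$. $\square$

### B.2 Nested Ridges

Take a rooted tree with its root at level $n$ and its leaves at level $1$. A node $a$ at level $j\ge2$ has children $a1,\dots,am_j$. The number $M$ of leaves satisfies
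$$C^{-n}h_n/h_1\le M\le h_n/h_1.\tag{9}$$
Each node has its own keys, which define $g_a$, $R_a$ and $V_a$.

Fix a smooth nondecreasing $\chi$ that is $0$ on $(-\infty,180]$ and $1$ on $[190,\infty)$. The *gate* of a level-$j$ node is $\chi_a=\chi(V_a(u_j)/h_j)$. By Lemma 5(1), it depends on no key other than the exit key. It vanishes unless $y_j$ is within $w_j$ of that key.

For a leaf, put $\Xi_a=1$ and $W_a=R_a$. For a node at level $j\ge2$, put
$$\Xi_a=1-\sum_ib_i(t_j)(1-\chi_{ai}),\qquad W_a=R_a\Xi_a+\sum_i\omega_i(t_j)W_{ai}.$$
Let $F_a=\sum_{l\le j}U_l(u_l)+W_a$. By induction, $0\le W_a\le201h_j$. Moreover,
$$F_a=V_a(u_j)+\sum_{l<j}U_l(u_l)\quad\text{when }t_j>h_j.\tag{10}$$

**Lemma 6 (Slope).** If $a$ has level $j$ and $V_a(u_j)<190h_j$, then $\|\nabla F_a\|\ge1/20$.

*Proof.* We use induction on $j$. Lemma 5 covers the leaves.

First suppose that $t_j\in\operatorname{supp}b_i$ and $V_{ai}<190h_{j-1}$ for some $i$. Then $\omega_i(t_j)=1$. The gradient of $F_a$ in the blocks below $j$ is
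$$\nabla F_{ai}+c\nabla V_{ai},\qquad c=R_ab_i\,\chi'(V_{ai}/h_{j-1})/h_{j-1}\ge0.$$
If $c>0$, then $V_{ai}\ge180h_{j-1}$. Lemma 5(1) and (10) then give $\nabla_{u_{j-1}}F_{ai}=\nabla V_{ai}$. So the added term never decreases the norm, and the induction hypothesis applies.

In all other cases, with the lower blocks fixed, $\Xi_a=1$ on a neighborhood of $t_j$. Hence
$$\|\nabla_{u_j}F_a\|\ge\|\nabla V_a\|-\sum_i|\omega_i'|W_{ai}\ge\frac1{10}-\frac{201}{8000}\ge\frac1{20}.\qquad\square$$

From now on, $F,W,V,q$ refer to the root, $z^*$ is its exit key, and $U=\sum_jU_j$. Unrolling the recursion gives
$$F=U+W,\qquad W=\sum_{j=1}^nf_j,\qquad f_j=\sum_{a\text{ at level }j}\Omega_aR_a\Xi_a.$$
Here $\Omega_a$ is the product of the cutoffs $\omega_i(t_l)$ along the path from the root to $a$. The functions $\Omega_a$ do not depend on the keys, and those of a given level have disjoint supports.

Each of $\Omega_a$, $R_a/(200h_j)$ and $\Xi_a$ takes values in $[0,1]$. Each has gradient norm at most $C/\ell$ and Hessian operator norm at most $C/\ell^2$, where $\ell=h_j^{1-3\beta}$. Indeed:

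- The ridge varies on the scale $w_j\ge\ell$, because $\|\nabla q\|\le C/w_j$ and $\|\nabla^2q\|\le C/w_j^2$ where its $q$ is nonnegative.
- The gates of the children vary on the scale $w_{j-1}\ge\ell$, and the $b_i$ on the scale $h_{j-1}\ge\ell$.
- The factors of $\Omega_a$ vary on the scales $h_j,h_{j+1},\dots$, whose reciprocals sum to at most $2/h_j$.

The product rule therefore gives
$$0\le f_j\le200h_j,\qquad\|\nabla f_j\|\le Ch_j^{3\beta},\qquad\|\nabla^2f_j\|\le Ch_j^{6\beta-1}.\tag{11}$$

### B.3 Gradient Domination

Fix $\psi\in C_c^\infty(-1,1)$ with $\int\psi^2=1$. Let $\zeta\in\mathbb R^d$ have independent coordinates with density $\psi^2$. Define
$$\tilde W(x)=\sum_j\mathbb Ef_j(x+\sqrt{h_j}\,\zeta),\qquad\tilde F=U+\tilde W.$$
Since $\|\zeta\|\le\sqrt d$ and $\beta\le1/20$, (6) and (11) give
$$\|\nabla\tilde F-\nabla F\|\le C\sqrt d\,h_1^{-1/5}\le\frac1{40},\qquad|\tilde F-F|\le C\sqrt d\,h_n^{13/20}\le h_n.\tag{12}$$

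**Lemma 7 (Landscape).** Let $(\bar F,\bar W)$ be either $(F,W)$ or $(\tilde F,\tilde W)$.

1. If $\bar F(x)\ge\bar F(0)$, then $\max\bar F-\bar F(x)\le10^4h_n\|\nabla\bar F(x)\|$.
2. We have $\max\bar F\ge195h_n$. If $\|y_n-z^*\|\ge w_n$, then $\bar F(x)\le182h_n$.

*Proof.* We have $U(x)\le-\|x\|$, $U(0)\ge-h_n$ and $0\le\bar W\le201h_n$. So $\bar F$ attains its maximum, at some point $x^*$. On the superlevel set in part 1, both $\|x\|$ and the optimality gap are at most $202h_n$. This proves part 1 when $\|\nabla\bar F(x)\|\ge1/40$.

Otherwise, (12) and Lemma 6 give $V(u_n)\ge190h_n$. Thus $x$ lies in $\mathcal K=\{q(u_n)\ge0.95\}$, and for the same reason so does $x^*$.

On $\{q\ge0.9\}$ we have $t_n>h_n$. There $q$ is a concave quadratic, $f_n=200h_nq$, and $f_j=0$ for $j<n$. Both $\{q\ge0.9\}$ and $\mathcal K$ are products of an ellipsoid with the lower blocks. The first contains the $\sqrt{dh_n}$-neighborhood of $\mathcal K$, since (6) makes $\sqrt{dh_n}/w_n$ small. Hence $\bar F$ is concave on the convex set $\mathcal K$, and
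$$\bar F(x^*)-\bar F(x)\le\|x^*-x\|\,\|\nabla\bar F(x)\|\le404h_n\|\nabla\bar F(x)\|.$$

For part 2, take $u_n=(2h_n,z^*)$ and all other blocks zero. At this point $F\ge196h_n$. If instead $\|y_n-z^*\|\ge w_n$, then Lemma 5(1) gives $F\le V+201h_{n-1}\le181h_n$. Now apply (12). $\square$

### B.4 Every Leaf Must Be Queried

Draw all keys independently and uniformly from their balls. A *level-$j$ query* at $x$ returns $f_j(x)$ and all derivatives of $f_j$ at $x$.

**Lemma 8 (Hiding).** Suppose a randomized algorithm makes at most $h_n^3$ queries, fewer than $M$ of them at level $1$. Then its output satisfies $\|y_n-z^*\|<w_n$ with probability at most $1/4$.

*Proof.* A level-$j$ query *enters* the level-$j$ node $a$ if $x\in\operatorname{supp}\Omega_a$. It enters at most one node. If it enters none, the answer is zero.

A leaf becomes *solved* when a query enters it, and we then reveal all its keys. An inner node is solved when all its children are. Its $i$th key is revealed when its first $i$ children are solved, and $z_0$ always counts as revealed. Thus an exit key is revealed exactly when its node is solved.

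Call a query entering an inner node $a$ at level $j$ *lucky* if one of the following holds.

- We have $\|y_j-g_a(t_j)\|\le w_j$, and $g_a(t_j)$ puts weight at least $1/2$ on an unrevealed key.
- The coordinate $t_j$ lies in zone $i$, the child $ai$ is unsolved, and $y_{j-1}$ is within $w_{j-1}$ of its exit key.

If the query is not lucky, its answer follows from the revealed keys. The only gate that can matter belongs to the child of the zone containing $t_j$. That gate is known if the child is solved, and vanishes near $x$ otherwise. For the ridge there are four cases.

1. If $t_j$ is in no $P_i$, then $g_a$ locally equals a single key. Either that key is revealed, or $R_a=0$ near $x$.
2. If $t_j\in P_i$ and $z_i$ is revealed, then so is $z_{i-1}$. Thus $R_a$ is known near $x$.
3. If $t_j\in P_i$ and $ai$ is unsolved, then $\Xi_a=0$ near $x$.
4. If $t_j\in P_i$, $ai$ is solved and $z_i$ is unrevealed, then $z_{i-1}$ is also unrevealed. One of the two has weight at least $1/2$, so $R_a=0$ near $x$.

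Simulate the algorithm by always answering according to these rules. The simulation reads only revealed keys. Conditionally on its history, the unrevealed keys therefore remain independent and uniform.

Each kind of luck requires one unrevealed key, given all the others, to lie in a specified ball. The radius of that ball is at most $2\varsigma$ times the radius of the key's own ball. So each simulated query is lucky with probability at most
$$2(2\varsigma)^k\le2\varsigma^{k/2}=2h_n^{-\alpha\beta k/2}\le2h_n^{-4}.$$
The real and simulated runs agree if no simulated query is lucky.

With fewer than $M$ level-$1$ queries, some leaf remains unsolved, and hence so does the root. The simulated output is then within $w_n$ of $z^*$ with probability at most $\varsigma^k\le h_n^{-4}$. The total probability is at most $2/h_n+h_n^{-4}\le1/4$. $\square$

### B.5 Proof of Theorem 4

**Scaling.** Put $s=1/(10^4\mu h_n)$, $x=\theta/s$ and $\theta_0=0$. Let $S$ be smooth, nondecreasing and $1$-Lipschitz. Require it to equal the identity on $[-203h_n,\infty)$, with $S\ge-204h_n$ and $|S''|\le C/h_n$. For $\kappa>0$, consider
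$$J_b(\theta)=\tfrac12+\kappa\big(S(U(x))+\bar W(x)\big).\tag{13}$$
Either of $J_b(\theta)\ge J_b(0)$ and $\bar F(x)\ge\bar F(0)$ forces $U(x)\ge-202h_n$. Near such a point, $J_b=\frac12+\kappa\bar F$. Lemma 7 therefore has two consequences.

- The function $J_b$ satisfies the inequality of Assumption 2 with constant $\mu$ and $\epsilon_0=0$.
- Any point whose value is within $2\kappa h_n$ of $\max J_b$ has $\|y_n-z^*\|<w_n$.

**A bandit.** Take $\beta=1/20$, so that $d\le162n/\alpha$. Let $I_\psi=4\int(\psi')^2$ and $C_1=200I_\psi+8$. Set
$$h_n=\frac\Gamma{10^8C_1n},\qquad\kappa=\frac{Is^2}{C_1n}.$$
Then $\kappa h_n=\epsilon/B$. Since $d$ grows at most exponentially in $n$, the hypothesis $\Gamma^\alpha\ge C^n$ implies (6) when $C$ is large enough.

The actions are $0$, $1$, and the pairs $(j,\xi)\in\{1,\dots,n\}\times\mathbb R^d$. The policy and rewards are as follows.

- With probability $\varpi_j=200\kappa h_j$, play $(j,x+\sqrt{h_j}\,\zeta)$. Action $(j,\xi)$ pays $f_j(\xi)/(200h_j)\in[0,1]$.
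- With probability $\frac12+\kappa S(U(x))$, play action $1$, which pays $1$.
- Otherwise play action $0$, which pays $0$.

Since $\kappa h_n\le1/1000$, actions $0$ and $1$ each have probability at least $1/4$. The policy class is $C^\infty$, has mean-zero score, and does not depend on the keys. Its expected reward is (13) with $\bar W=\tilde W$.

Using $\|\nabla U\|^2\le n$ and $\kappa\le1$, its Fisher matrix has norm at most
$$\sum_j\frac{\varpi_jI_\psi}{s^2h_j}+\frac{8\kappa^2n}{s^2}=\frac{(200I_\psi+8\kappa)I}{C_1}\le I.$$
By (6) and (11),
$$\|\nabla^2J_b\|\le\frac\kappa{s^2}\Big(\frac1{w_1}+\frac{Cn}{h_n}+C\sum_jh_j^{-7/10}\Big)\le I.$$

**The MDP.** In the initial state, the policy waits with probability $\gamma$, receiving zero and staying there. Otherwise it draws a bandit action. It then receives $R_{\max}$ times that action's payoff, both now and at every later step, in an absorbing state where the policy does not depend on $\theta$. Hence
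$$J=\sum_{t\ge0}\gamma^{2t}(1-\gamma)BJ_b=\frac B{1+\gamma}J_b.$$
The Fisher matrix in Assumption 1 has norm at most $(1-\gamma)I=\sigma$. This proves part 1.

**Counting rollouts.** A rollout of any length reveals at most one bandit sample. It can therefore be simulated with at most one query. That query has level $1$ with probability at most $\varpi_1$, whatever $\theta$ is.

Let $N\le M/(4\varpi_1)$. By (9), (6) and $B/\epsilon\le\Gamma$,
$$N\le\frac{\Gamma h_n^2}{h_1^2}\le h_n^3.$$
By Markov's inequality, $M$ or more level-$1$ queries occur with probability at most $1/4$. Stop the simulation just before this happens.

An $\epsilon$-optimal output for $J$ is within $2\kappa h_n$ of optimal for $J_b$, so it locates $z^*$ within $w_n$. By Lemma 8, the success probability averaged over the keys is at most $1/4+1/4$. Some fixed choice of keys therefore has failure probability at least $1/2$. Finally, by (9) and after enlarging $C$,
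$$\frac M{4\varpi_1}=\frac{B}{800\epsilon}\cdot\frac{Mh_n}{h_1}\ge C^{-n}\,\frac B\epsilon\,\Gamma^{2-2\alpha}.$$
This proves part 2.

**Logarithmic dimension.** Choose the largest $n$ with $\Gamma^\alpha\ge C^n$. Then $n/\alpha=O(\ln\Gamma)$, so $d=O(\ln\Gamma)$ and $n=O(\ln\ln\Gamma)$. Maximality gives $\Gamma^{19\alpha/20}<C^{n+1}$. Hence
$$C^n\Gamma^{2\alpha}\le C^{4n+3}=(\ln\Gamma)^{O(1)}.\qquad\square$$

### B.6 Proof of Theorem 5

Choose $\beta\le1/20$ with $\beta<1/(6p)$, and then choose $n$ with $\alpha\le1/2$. This fixes $d$. Use the scaling of B.5 with $\mu=1$ and $\bar W=W$. By (6) and (11), there is an absolute constant $C_2$ with
$$\|\nabla_x(S(U)+W)\|\le C_2h_n^{3\beta}.$$
Set $\kappa=s/(3C_2h_n^{3\beta})$, and determine $h_n$ from $\kappa h_n=\epsilon$. Then $h_n=\Theta(\epsilon^{-1/(3\beta)})$, so (6) holds for small $\epsilon$.

Take one state, $\gamma=0$, and two actions paying $0$ and $1$. Let $\pi_\theta(1)$ be the right side of (13), so that $J=J_b$. For small $\epsilon$, both actions have probability at least $1/4$. Also $\|\nabla\pi_\theta(1)\|\le1/3$, so the Fisher information is at most $8/9$. Thus Assumptions 1 and 2 hold with the stated constants.

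A call to the policy class can be simulated with one query at each level. Rollouts at a called parameter give no further information. With fewer than $M$ calls there are at most $nM\le h_n^3$ queries. By Lemma 8, such a method succeeds with probability at most $1/4$ for some choice of keys. Finally, (9) gives
$$M\ge C^{-n}h_n^{1/2}=\Omega(\epsilon^{-1/(6\beta)}),$$
which exceeds $\epsilon^{-p}$ for all small $\epsilon$. $\square$
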